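\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{cond}{Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\DoA}{\mathcal{D}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\eps}{\varepsilon}

\title{Universal forecasting of conditional extremes:\\ from Stone's theorem to the proportional tail model}
\author{Claude}
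\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Stone's theorem, conditional quantiles at a fixed level can be learnt without any regularity in the covariates. We determine when this survives as the exceedance probability $p_n$ tends to zero. Accuracy is measured by the relative error of the conditional exceedance probability, integrated over the covariates. Let the data be i.i.d.\ and the covariate law have no atoms, and let each conditional distribution have a density and lie in a max-domain of attraction, with an index that may depend on the covariates. We prove a dichotomy. Either the conditional tails are proportional along subsequences of thresholds, or no forecaster is calibrated under all measure-preserving relabellings of the covariates, even if it knows the law up to relabelling and $p_n$ decreases arbitrarily slowly. In the first case the index is constant and cellwise empirical quantiles are consistent whenever $np_n\to\infty$. Moreover one randomised Peaks-Over-Threshold forecaster, the same for all such laws, is asymptotically calibrated given the covariates at $p_n=z/n$, for any prescribed $z>0$. No smoothness, second-order condition or restriction on the index is needed, and both ranges of levels are exact for this class. Under ordinary tail proportionality we also obtain empirical Bayes intervals for the conditional quantile at level $z/n$, whose coverage tends to the nominal value in mean over the covariates.
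\end{abstract}

\section{Introduction}

\subsection{The problem and its difficulties}

Let $Y$ be a response with distribution $F_0$, and let $F_x$ be its conditional distribution given a covariate vector $X=x$. Extreme regression asks for a threshold $\widehat q_n(x)$, computed from $n$ independent observations, that a future response with covariate $x$ exceeds with a prescribed small probability $p_n$. The case of greatest interest is $np_n\le1$, when such an event has typically not yet been recorded.

The proportional tail model of \citet{EHZ}, carried over to random covariates by \citet{BDV}, lets all covariate values share their extremes. Writing $\Fb=1-F$, it assumes that
\begin{equation}\label{eq:pt}
\Fb_x(y)/\Fb_0(y)\to c_0(x)
\end{equation}
as $y$ tends to the right end-point of $F_0$. The positive function $c_0$ is called the scedasis. On this model \citet{DPR} built a Bayesian Peaks-Over-Threshold (POT) theory, with posterior and predictive distributions for conditional extremes. Their guarantees require a good deal more than \eqref{eq:pt} and a domain of attraction condition. They use a second-order condition, a rate in \eqref{eq:pt}, an extreme value index (EVI) above $-1/2$, and a locally Lipschitz scedasis and covariate density. The threshold and the bandwidth must be tuned to these unknown rates.

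Assumptions of this kind are the rule. The kernel theory for a covariate-dependent EVI uses Lipschitz conditions \citep{DGG}, recent work on the scedasis in high dimension uses a generalised linear structure \citep{CZ}, and the accuracy of unconditional forecasts is studied under rate conditions on the tail approximation \citep{HPT,PR}. At a fixed level, by contrast, local averaging is consistent for every joint law \citep{Stone}. Two questions follow. Can first-order assumptions alone support valid forecasts of conditional extremes? And is tail proportionality one convenient model among many, or does it have a special status?

\subsection{Aims and contributions}

We show that the two questions have a common answer. Up to passing to subsequences, tail proportionality is necessary and sufficient for forecasting conditional extremes without regularity in the covariates.

In the first part we prove this characterisation (Theorem~\ref{th:main}). We assume that the covariate law has no atoms and that each $F_x$ has a density and lies in some domain of attraction. Consider a statistician who knows which conditional distributions occur, and how often, but not at which covariate values. If this statistician can always issue calibrated forecasts at levels $p_n\to0$, however slowly they decrease, then the EVI is constant, $F_0$ lies in a domain of attraction, and \eqref{eq:pt} holds along subsequences. The structural assumptions of \citet{DPR} are thus recovered, in subsequential form, as consequences of learnability. Conversely, when they hold, a forecaster that knows nothing about the law succeeds.

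In the second part we prove the converse at levels $p_n\sim z/n$. Under \eqref{eq:pt} a simple empirical Bayes procedure gives intervals with asymptotically exact coverage. Its predictive quantile is calibrated if the tail ratios are bounded above and below (Theorem~\ref{th:bayes}). The general case is harder, because the scedasis may drift forever as the threshold grows. We treat it by a randomised cascade of corrections, each of which is exact on average in the limit (Theorem~\ref{th:universal}). Finally, a forecaster calibrated on the whole class exists if and only if $\liminf np_n>0$, and a consistent one exists if and only if $np_n\to\infty$ (Theorem~\ref{th:range}).

Like Stone's theorem, these results are asymptotic for each fixed law, are integrated over the covariates, and give no rates. The cascade is an existence proof and is not designed for moderate sample sizes.

\subsection{Workflow}

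Section~\ref{sec:dichotomy} sets out the definitions and the characterisation. Section~\ref{sec:beyond} constructs the forecasters that reach beyond the data and determines the attainable levels. All proofs are in the appendix.

\section{Tail proportionality as a criterion for learnability}\label{sec:dichotomy}

\subsection{Background}

The sample consists of $n$ i.i.d.\ pairs in $[0,1]^d\times\Real$. The covariate law is $P_0$, $\|\cdot\|_1$ is the norm of $L^1(P_0)$, and $F_0$ is always continuous. From now on $X$ denotes a new covariate, independent of the sample. Put $U_0(t)=F_0^{\leftarrow}(1-1/t)$ and
$$
g_\gamma(v)=\frac{v^{-\gamma}-1}{\gamma},\qquad g_\gamma^{\leftarrow}(y)=(1+\gamma y)_+^{-1/\gamma},
$$
with the usual limits at $\gamma=0$. The domain of attraction condition $F_0\in\DoA(G_\gamma)$ means that, for a positive function $a_0$ and as $t\to\infty$,
\begin{equation}\label{eq:doa}
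\frac{U_0(t/v)-U_0(t)}{a_0(t)}\to g_\gamma(v),\qquad\text{equivalently}\qquad t\,\Fb_0\{U_0(t)+a_0(t)y\}\to g_\gamma^{\leftarrow}(y)
\end{equation}
\citep[Theorem 1.1.6]{dHF}. By monotonicity, the first limit is locally uniform in $v>0$ and the second is uniform on each half-line $[g_\gamma(v),\infty)$.

The scedasis at tail probability $u\in(0,1)$ is $c_u(x)=\Fb_x\{U_0(1/u)\}/u$, and $c_1=1$. We have $\int c_u\,\diff P_0=1$ and, for almost every $x$,
\begin{equation}\label{eq:basic}
u\mapsto uc_u(x)\text{ is nondecreasing},\qquad \Fb_x(y)=uc_u(x)\text{ whenever }\Fb_0(y)=u.
\end{equation}
The product is read as $0$ when $u=0$. We write $B_m(x)$ for the dyadic cube of side $2^{-m}$ containing $x$, and $\av{f}{m}(x)$ for the $P_0$-average of $f$ over $B_m(x)$.

A \emph{forecaster} at levels $p_n$ is a sequence of measurable, possibly randomised, rules $\widehat q_n(x)\in[-\infty,\infty]$ based on the sample. Its realised risk relative to the nominal one is
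$$
R_n(x)=\Fb_x\{\widehat q_n(x)\}/p_n .
$$
Thus $p_n\E R_n(x)$ is the probability that a future response with covariate $x$ exceeds its forecast.

\begin{definition}
A forecaster is \emph{consistent} if $\E|R_n(X)-1|\to0$. It is \emph{calibrated} if
$$
\int|\E R_n(x)-1|\,P_0(\diff x)\to0
$$
and the variables $R_n(X)$ are uniformly integrable.
\end{definition}

Consistency implies calibration. Uniform integrability excludes rules such as announcing $-\infty$ with probability $p_n$ and $+\infty$ otherwise.

\begin{definition}
The tails are \emph{subsequentially proportional} if every sequence $u_j\to0$ has a subsequence along which $c_{u_j}\to c$ almost everywhere, for some $c>0$ with $\int c\,\diff P_0=1$. They are \emph{proportional} if $c_u\to c_0$ almost everywhere as $u\to0$, for one such function $c_0$.
\end{definition}

By Scheff\'e's lemma these limits also hold in $L^1(P_0)$. Our starting assumption links the conditional distributions in no way.

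\begin{cond}\label{c:doa}
For $P_0$-almost every $x$, $F_x$ has a density and $F_x\in\DoA(G_{\gamma(x)})$ for some $\gamma(x)\in\Real$.
\end{cond}

The positive results are proved for the following class of laws, in which $P_0$ is arbitrary.

\begin{cond}\label{c:pt}
We have $F_0\in\DoA(G_{\gamma_0})$ for some $\gamma_0\in\Real$, the tails are subsequentially proportional, and $\|c_{su}-c_u\|_1\to0$ as $u\to0$ for every $s>0$.
\end{cond}

Condition~\ref{c:pt} holds whenever $F_0\in\DoA(G_{\gamma_0})$ and the tails are proportional. It therefore holds in the setting of \citet{DPR}, where \eqref{eq:pt} is uniform in $x$.

\begin{example}[Drifting scedasis]
Let $P_0$ be uniform on $[0,1]$ and
\begin{equation}\label{eq:drift}
\Fb_x(y)=y^{-1}\{1+(2x-1)\theta(\log y)\},\qquad y\ge1.
\end{equation}
Here $\theta$ is Lipschitz, $\theta(0)=0$, $0\le\theta\le1/2$, $|\theta'|\le1/4$ and $\theta'(t)\to0$ as $t\to\infty$. Then $\Fb_0(y)=1/y$ and Conditions~\ref{c:doa} and~\ref{c:pt} hold. The tails are proportional only if $\theta$ converges.
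\end{example}

\subsection{The dichotomy}

We begin with levels inside the range of the data. If a dyadic cube $B$ of side $2^{-m}$ contains $n_B$ sample covariates, the \emph{cellwise forecast} on $B$ is the $\lfloor(n_B+1)p_n\rfloor$-th largest of their responses. It is $+\infty$ if this integer is zero.

\begin{proposition}\label{pr:cell}
Assume Condition~\ref{c:pt}. If $p_n\to0$, $np_n\to\infty$, and $m=m_n\to\infty$ with $2^{md}=o(np_n)$, then the cellwise forecaster is consistent.
\end{proposition}

A \emph{relabelling} is a measurable map $T$ of $[0,1]^d$ into itself that preserves $P_0$. It need not be invertible. The relabelled law has covariate law $P_0$ and conditional distributions $F_{T(x)}$, so its response distribution is still $F_0$. We can now state the main result.

\begin{theorem}\label{th:main}
Assume that Condition~\ref{c:doa} holds and that $P_0$ has no atoms. The following are equivalent.
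\begin{enumerate}[label=(\alph*)]
\item (Oracle calibration) For some levels $p_n\to0$ with $\inf_n p_{n+1}/p_n>0$, some forecaster is calibrated under every relabelling. The levels and the forecaster may depend on $P_0$ and on the family $(F_x)$.
\item (Tail proportionality) The tails are subsequentially proportional.
\item (Universal consistency) For all levels $p_n\to0$ with $np_n\to\infty$, the forecaster of Proposition~\ref{pr:cell} is consistent under every relabelling.
\item (Universal calibration beyond the data) For every $z>0$ and $p_n\sim z/n$, the forecaster of Theorem~\ref{th:universal} is calibrated under every relabelling.
\end{enumerate}
Each of these statements implies Condition~\ref{c:pt}, with $\gamma(x)=\gamma_0$ for almost every $x$.
\end{theorem}

\begin{example}[Models outside the class]
Statement (b) fails whenever the EVI is not almost everywhere constant. It fails for Gaussian regression with a non-constant mean, and for Generalised Pareto regression with a constant shape $\gamma\le0$ and a non-constant scale. For $Y=\sigma(X)Z$, with $\sigma>0$ and $Z$ an independent Pareto variable with EVI $\gamma>0$, it holds if and only if $\E\sigma(X)^{1/\gamma}<\infty$.
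\end{example}

Relabellings are merely measurable, but the obstruction does not come from discontinuity. The next result covers Gaussian laws with mean $t$, exponential laws with scale $e^t$ and Pareto laws with EVI $e^t$.

\begin{proposition}\label{pr:cont}
Let $(H_t)_{t\in\Real}$ be distributions with densities and infinite right end-points. Suppose that $t\mapsto H_t$ is continuous in total variation and that $\overline H_t(y)/\overline H_{t'}(y)\to0$ as $y\to\infty$ whenever $t<t'$. Let $P_0$ be uniform on $[0,1]$ and $p_n\to0$. Then no forecaster is calibrated for all the models $F_x=H_{f(x)}$ with $f$ continuous.
\end{proposition}

\begin{rem}
These results are compatible with the theory for a varying EVI under a prescribed modulus of continuity \citep{DGG}. They explain why such a quantitative assumption is made. Hiding information at fine scales is the idea behind the slow-rate theorems of \citet{Devroye}, and the link between consistency and Baire classes goes back to \citet{LS}. The aim of one rule that succeeds whenever any rule can is that of \citet{Hanneke}. The rule in Proposition~\ref{pr:cell} is a standard local conformal bound, as in \citet{LW}.
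\end{rem}

\section{Extreme regression beyond the data}\label{sec:beyond}

In Sections~\ref{sec:post} and~\ref{sec:univ} we write $p=p_n$ and assume that $np\to z\in(0,\infty)$. The sample is split into three parts of size $N=\lfloor n/3\rfloor$.

\subsection{Posterior and predictive distributions under proportional tails}\label{sec:post}

Let $Y_{(1)}>Y_{(2)}>\cdots$ be the responses in the first part. Let $\widehat\gamma$ be the Pickands estimator computed from them with intermediate sequence $\lfloor\sqrt N\rfloor$. It tends to $\gamma_0$ in probability whenever $F_0\in\DoA(G_{\gamma_0})$ \citep[Theorem 3.3.1]{dHF}.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. For an integer $r\ge1$, the limit \eqref{eq:doa} suggests the working model
$$
Y_{(i)}=\mu+\sigma g_\gamma(\Gamma_i),\quad i\in\{r,2r\},\qquad N\Fb_0(y)=g_\gamma^{\leftarrow}\{(y-\mu)/\sigma\}.
$$
We use the prior $\diff\mu\,\diff\sigma/\sigma$. The Jacobian of the map from $(\mu,\sigma)$ to the two standardised observations is proportional to $\sigma^{-3}$. Hence the posterior law of $(\Gamma_r,\Gamma_{2r})$ equals its sampling law. Put $y_r(t)=Y_{(r)}+t(Y_{(r)}-Y_{(2r)})$ and, for $\zeta>0$ and $t\ge0$,
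$$
S_{\gamma,r}(\zeta)=\frac{g_\gamma(\zeta)-g_\gamma(\Gamma_r)}{g_\gamma(\Gamma_r)-g_\gamma(\Gamma_{2r})},\qquad
\Lambda_{\gamma,r}(t)=g_\gamma^{\leftarrow}\{(1+t)g_\gamma(\Gamma_r)-tg_\gamma(\Gamma_{2r})\}.
$$
With the $\Gamma_i$ drawn afresh, $y_r\{S_{\gamma,r}(\zeta)\}$ is a posterior draw of $U_0(N/\zeta)$, and $\Lambda_{\gamma,r}(t)$ is a posterior draw of $N\Fb_0\{y_r(t)\}$.

We have $0\le\Lambda_{\gamma,r}(t)\le\Gamma_r$, and $\Lambda_{\gamma,r}(t)>0$ with positive probability. So $\E\Lambda_{\gamma,r}(t)$ is continuous in $(\gamma,t)$ and decreases strictly from $r$ to $0$. For $0<\zeta\le r$, let $t_{\gamma,r}(\zeta)$ be the point where it equals $\zeta$; this point is continuous in $(\gamma,\zeta)$. The posterior predictive quantile with marginal exceedance probability $pw$ is
\begin{equation}\label{eq:Q}
Q(w,r)=y_r\{t_{\widehat\gamma,r}(Npw)\},\qquad 0<Npw\le r.
\end{equation}

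To pass to the conditional problem we take $w$ close to $1/c_0(x)$. Choose any integers $k=o(n)$ and $m\to\infty$ with $2^{md}=o(k)$, and fix an integer $r_0\ge1$. In the second part of the sample, let $n_B$ count the covariates in $B=B_m(x)$. Let $\nu_B$ count those among them that are concomitants of the $k$ largest responses. Set
$$
\widehat w(x)=\min\left\{\frac{(k+2^{md})(n_B+1)}{N(\nu_B+1)},\ \sqrt n\right\},\qquad r(x)=\max\{r_0,\lceil Np\widehat w(x)\rceil\}.
$$
The fraction $(\nu_B+1)/(k+2^{md})$ is the posterior mean mass of $B$ in the Dirichlet process model of \citet{DPR}, with prior mass one on each cube. Our empirical Bayes posterior for $F_x^{\leftarrow}(1-p)$ is the law of $y_r\{S_{\widehat\gamma,r}(Np\widehat w(x))\}$ with $r=r(x)$. Let $I_n(x)$ be its equal-tailed interval of probability $1-\alpha$, where $\alpha\in(0,1)$.

\begin{theorem}\label{th:bayes}
Assume that $F_0\in\DoA(G_{\gamma_0})$ with $\gamma_0\in\Real$, that the tails are proportional, and that $np\to z\in(0,\infty)$. Then:
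\begin{itemize}
\item (Coverage) The length of $I_n(X)$ is $O_\Prob(a_0(n))$, and
$$
\int\big|\Prob\{F_x^{\leftarrow}(1-p)\in I_n(x)\}-(1-\alpha)\big|\,P_0(\diff x)\to0 .
$$
\item (Calibration) If also $1/C\le c_u\le C$ for all $u$ and some unknown constant $C$, the predictive quantile $Q\{\widehat w(x),r(x)\}$ is calibrated.
\end{itemize}
\end{theorem}

\begin{rem}
The coverage statement needs none of the rate and smoothness assumptions in \citet[Corollary 3.2]{DPR}, nor the restriction $\gamma_0>-1/2$. In return for those assumptions, their intervals are asymptotically shorter, are valid at each interior point, and reach smaller $p$. Inference from finitely many top order statistics is developed by \citet{MW}, and in regression models with more structure by \citet{CF} and \citet{SW}. Exact probability matching under the prior $1/\sigma$ is classical; \citet{McRobie} discusses it for extremes.
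\end{rem}

\subsection{A forecaster for the whole class}\label{sec:univ}

When the scedasis drifts, two requirements conflict. To see $c_p$ without bias one can use only a bounded number of top observations. To resolve an arbitrary measurable function one needs an unbounded number.

We start from a forecast that ignores the covariates and correct it on finer and finer partitions. Each correction scales the current risk down by a factor $\kappa$ and adds an amount $\tau$ of new risk through a cell maximum. The pair $(\kappa,\tau)$ makes the limiting mean risk exact on the new cells. Pilot data choose the partitions so that the corrections are summable. Fix an integer $K\ge1$, and take $n$ so large that $\overline m=\lfloor\log\log n\rfloor>K$.

\begin{enumerate}
\item \emph{Blocks.} For each $1\le m\le\overline m$, take from the second part of the sample $16^m$ pilot blocks and one working block. They are said to be of class $m$, and each has size $N_m=\lfloor N/32^{m+1}\rfloor$. Give each pilot block one spare covariate. No observation is used twice.

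\item \emph{Corrections.} Given a block of class $m$, an integer $0\le l<m$ and a point $x$, put $A=B_l(x)$ and $B=B_m(x)$. Let $n_A,n_B$ count the covariates of the block in these cubes. Let $\nu_A,\nu_B$ count only the concomitants of its $4^{md}$ largest responses. Continue down the ranking to the next covariate in $A$. Let $\nu_B^+=\nu_B+1$ if it lies in $B$, and $\nu_B^+=\nu_B$ otherwise. With $K_0=K$ and $K_l=1$ for $l\ge1$, define
$$
h=(\nu_A+1)\frac{n_B}{n_A},\qquad
\kappa=\min\left\{1,\frac{h}{K_l(\nu_B+1)}\right\},\qquad
\tau=\left(1-\frac{K_l\nu_B^+}{h}\right)_+ .
$$
If $n_B=0$ or there is no next covariate in $A$, put $\kappa=1$ and $\tau=0$. The size of the correction is $D_{l,m}(x)=1-\kappa+\tau\in[0,2]$.

\item \emph{Partitions.} Let $\widehat e_{l,m}$ be the average of $D_{l,m}$ over the pilot blocks of class $m$, each evaluated at its spare covariate. Put $m(0)=0$. For $i\ge1$, let $m(i)$ be the least $l\ge\max\{K,m(i-1)+1\}$ such that
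$$
\widehat e_{l,m}\le2^{-K-i}\qquad\text{for all }l<m\le\overline m .
$$
For $i\ge0$, let $\kappa_i,\tau_i,D_i$ be the corrections for the pair $(m(i),m(i+1))$, computed on the working block of class $m(i+1)$. Once $m(i)=\overline m$, keep the sequence at $\overline m$ and put $\kappa_i=1$ and $\tau_i=D_i=0$.

\item \emph{Forecast.} Consider the first $\lfloor4^{-m}\min(N,1/p)\rfloor$ observations in the third part. Let $\ell_m(x)$ be the number of them with covariate in $B_m(x)$, and $q_m(x)$ the largest of their responses. Put
$$
\alpha_i=\tau_i\prod_{j>i}\kappa_j,\qquad \pi_i=p\,\alpha_i\,\ell_{m(i+1)},\qquad \pi_*=1-\sum_{i\ge0}\pi_i,\qquad w=\frac K{\pi_*}\prod_{i\ge0}\kappa_i .
$$
With probability $\pi_i(x)$ the forecast $\widehat q_n(x)$ is $q_{m(i+1)}(x)$. With the remaining probability $\pi_*(x)$ it is the POT quantile $Q\{w(x),r\}$, where $r=\lceil K(1+np)\rceil$.
\end{enumerate}

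Since $\pi_i\le4^{-m(i+1)}$, the POT quantile is issued with probability $\pi_*\ge1-4^{1-K}/3$. In particular $w\le3K/2$, so $Npw\le r$ as \eqref{eq:Q} requires.

\begin{theorem}\label{th:universal}
Assume Condition~\ref{c:pt} and $np\to z\in(0,\infty)$. Then:
\begin{itemize}
\item (Calibration) For every fixed $K\ge1$, the forecaster $\widehat q_n$ is calibrated.
\item (Order of the error) For every fixed $K\ge1$, $\widehat q_n(X)-F_X^{\leftarrow}(1-p)=O_\Prob(a_0(n))$.
\item (Realised risk) If $\gamma_0>-1/2$, then $\lim_{K\to\infty}\limsup_{n\to\infty}\E|R_n(X)-1|=0$.
\end{itemize}
\end{theorem}

\begin{rem}
The last statement concerns the risk given the observed sample, and not only its mean. The choice of $(\kappa,\tau)$ rests on the binomial size-bias identity, of the kind used by \citet{Robbins}. Removing a bias by a summable series of corrections is familiar in simulation \citep{RG}. Here the rate of approximation is unknown and may be arbitrarily slow, so the terms of the series must be chosen from the data.
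\end{rem}

\subsection{Range of attainable levels}

The range of levels cannot be enlarged, and the double limit in Theorem~\ref{th:universal} cannot be replaced by a single one.

\begin{theorem}\label{th:range}
Let $p_n\to0$.
\begin{itemize}
\item (Calibration) There is a forecaster that is calibrated for every law satisfying Condition~\ref{c:pt} if and only if $\liminf np_n>0$.
\item (Consistency) There is a forecaster that is consistent for every such law if and only if $np_n\to\infty$.
\end{itemize}
Both impossibility statements already hold for the laws \eqref{eq:drift}, in which $F_0$ and $P_0$ are known and $F_x$ is affine in $x$.
\end{theorem}

\appendix
\section{Proofs}

\subsection{Preliminaries and proof of Proposition~\ref{pr:cell}}

\begin{lemma}\label{le:basic}
Subsequential proportionality implies (i) below. Condition~\ref{c:pt} implies (ii) and (iii).
\begin{enumerate}[label=(\roman*)]
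\item The family $(c_u)_{0<u\le1}$ is uniformly integrable, and $(\log c_u(X))_{0<u\le1}$ is tight.
\item As $u\to0$ and $m\to\infty$, for every $L$ and in probability,
$$
\sup_{s\le L}s|c_{su}(X)-c_u(X)|\to0,\qquad \sup_{s\le L}s|\av{c_{su}}{m}(X)-c_u(X)|\to0 .
$$
\item In a sample of size $n'$, let $V$ be the value of $\Fb_0$ at the $(k+1)$-th largest response. Let $n_B$ and $\nu_B$ count the covariates, and the top $k$ concomitants, in $B=B_m(X)$. If $k/n'\to0$, $m\to\infty$ and $2^{md}=o(k)$, then in probability
$$
kP_0(B)\to\infty,\qquad \frac{n_B}{n'P_0(B)}\to1,\qquad \frac{\nu_B}{kP_0(B)c_V(X)}\to1 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every sequence $u_j\to0$ has a subsequence along which $c_{u_j}$ converges in $L^1$ to a positive limit. The sets $\{c_u=0\}$ increase as $u$ decreases, so they are null. For $u\ge v$, \eqref{eq:basic} gives $vc_v\le c_u\le1/v$. These facts give both claims.

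(ii) Martingale convergence, applied to the subsequential limits, shows that
\begin{equation}\label{eq:approx}
\|\av{c_u}{m}-c_u\|_1\to0\qquad\text{as }u\to0\text{ and }m\to\infty .
\end{equation}
This gives convergence for each fixed $s$. It is uniform because $sc_{su}$ and $s\av{c_{su}}{m}$ are nondecreasing in $s$, while $sc_u(X)$ is linear with a tight slope.

(iii) We have $\Prob\{kP_0(B)\le t\}\le t2^{md}/k$. Given $V$, the top $k$ concomitants form an i.i.d.\ sample from $c_V\,\diff P_0$, and $V\to0$ in probability. Now apply Chebyshev's inequality, \eqref{eq:approx} and (i).
\end{proof}

By \eqref{eq:basic}, $\|sc_{su}-s'c_{s'u}\|_1=|s-s'|$. Hence the limit $\|c_{su}-c_u\|_1\to0$ is automatically locally uniform in $s>0$.

\begin{proof}[Proof of Proposition~\ref{pr:cell}]
Let $F_B$ be the distribution of the response given that the covariate is in $B$. Given $n_B$, the value of $\Fb_B$ at the forecast has the Beta$(j,n_B+1-j)$ law, where $j=\lfloor(n_B+1)p_n\rfloor$; it is zero if $j=0$. Therefore $\E R_n(X)\le1$.

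For $B=B_m(X)$ we have $np_nP_0(B)\to\infty$, and so $j\to\infty$, in probability. With $S=\Fb_0\{\widehat q_n(X)\}/p_n$, it follows that $S\av{c_{Sp_n}}{m}(X)\to1$ in probability. By monotonicity and Lemma~\ref{le:basic}, $S$ is tight and $R_n(X)=Sc_{Sp_n}(X)\to1$ in probability. Finally, $\E|R_n(X)-1|\le2\E(1-R_n(X))_+\to0$.
\end{proof}

\subsection{Comparable tails in domains of attraction}

The next lemma is a convergence of types argument, in the spirit of the theory of tail equivalence \citep{Resnick}. It assumes no uniformity in $x$ and nothing about $F_0$.

\begin{lemma}\label{le:rigid}
Assume Condition~\ref{c:doa} and the conclusion of Lemma~\ref{le:basic}(i). Then $\gamma(x)$ equals a constant $\gamma_0$ almost everywhere, $F_0\in\DoA(G_{\gamma_0})$, and $\|c_{su}-c_u\|_1\to0$ as $u\to0$ for every $s>0$.
\end{lemma}

\begin{proof}
Put $y_u=U_0(1/u)$ and
$$
\rho^x_u(s)=\Fb_x(y_{su})/\Fb_x(y_u)=sc_{su}(x)/c_u(x).
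$$
The variables $\log\{\rho_u^X(s)/s\}$ are tight, uniformly in $u$ and $s$. Since $c_u>0$ almost everywhere, almost every $F_x$ has the same right end-point as $F_0$.

By \citet[Theorem 1.1.6]{dHF} there are scales $\sigma_u(x)>0$ such that $\Fb_x\{y_u+\sigma_u(x)g_{\gamma(x)}(v)\}/\Fb_x(y_u)\to v$ for every $v>0$. They can be defined from quantile spacings, and hence measurably in $x$. Monotonicity and tightness give, for each $s$,
\begin{equation}\label{eq:types}
\frac{y_{su}-y_u}{\sigma_u(X)}-g_{\gamma(X)}\{\rho_u^X(s)\}\to0\qquad\text{in probability.}
\end{equation}

Let $X'$ be an independent copy of $X$, and $\lambda_u=\sigma_u(X)/\{\sigma_u(X)+\sigma_u(X')\}$. Let $s$ range over a countable set containing the integer powers of $2$ and any one prescribed value. Take a joint weak limit point $(\gamma,\gamma',\lambda,\rho,\rho')$ of $(\gamma(X),\gamma(X'),\lambda_u,\rho_u^X,\rho_u^{X'})$ as $u\to0$. By \eqref{eq:types}, almost surely,
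\begin{equation}\label{eq:limit}
\lambda\,g_\gamma\{\rho(s)\}=(1-\lambda)\,g_{\gamma'}\{\rho'(s)\}\qquad\text{for all these }s .
\end{equation}
A tight sequence of random variables diverges with probability zero. So almost surely there are a sequence $s\to0$ and a sequence $s\to\infty$ along which $\rho(s)\asymp\rho'(s)\asymp s$.

This excludes $\lambda\in\{0,1\}$, which would force $\rho'\equiv1$ or $\rho\equiv1$. Comparing the exponents of growth in \eqref{eq:limit} along the two sequences shows that $\gamma$ and $\gamma'$ have the same positive part and the same negative part. Thus $\gamma=\gamma'$. Along one of the two sequences $g_\gamma\{\rho(s)\}/g_\gamma\{\rho'(s)\}\to1$: both terms tend to $-1/\gamma$ if $\gamma\ne0$, and both equal $-\log s+O(1)$ if $\gamma=0$. Hence $\lambda=1/2$ and $\rho=\rho'$.

We have shown that $\gamma(X)=\gamma(X')$ almost surely, so $\gamma(\cdot)$ is a constant $\gamma_0$. We have also shown that $\rho_u^X(s)-\rho_u^{X'}(s)\to0$ in probability. Therefore $\rho_u^X(s)-b_u\to0$ in probability, where the medians $b_u$ are bounded. Then $sc_{su}-b_uc_u\to0$ in probability, and in $L^1$ by uniform integrability. Integration gives $b_u\to s$, which proves the last claim. Finally, \eqref{eq:types} yields
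$$
\frac{y_{su}-y_u}{y_{u/2}-y_u}\to \frac{g_{\gamma_0}(s)}{g_{\gamma_0}(1/2)},
$$
which is \eqref{eq:doa}.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:main} and Proposition~\ref{pr:cont}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{le:basic}(i) and~\ref{le:rigid}, (b) implies Condition~\ref{c:pt} and a constant EVI. Relabelling replaces $c_u$ by $c_u\circ T$, so it preserves Condition~\ref{c:pt}. Hence (b) implies (c) and (d), by Proposition~\ref{pr:cell} and Theorem~\ref{th:universal}. Each of (c) and (d) implies (a).

It remains to derive (b) from (a). By the isomorphism theorem for atomless standard probability spaces, we may take $P_0$ to be Lebesgue measure on $[0,1]$.

\medskip
\emph{Step 1: calibration is uniform on a ball.} The relabellings form a closed subset $\mathcal T$ of $L^1[0,1]$. By Lusin's theorem, $x\mapsto F_x$ is uniformly continuous in total variation on compact sets of measure arbitrarily close to one. Since relabellings preserve measure, $T_j\to T$ in $\mathcal T$ implies $\int\|F_{T_j(x)}-F_{T(x)}\|_{\rm TV}\,\diff x\to0$. As $R_n\le1/p_n$, the functions
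$$
\Delta_n(T)=\int|\E_TR_n(x)-1|\,\diff x,\qquad \Omega_{n,M}(T)=\E_T(R_n(X)-M)_+
$$
are continuous on $\mathcal T$. By (a), for each $\eps>0$ the closed sets
$$
\mathcal T(\eps,M)=\{T:\ \Delta_n(T)\le\eps\text{ and }\Omega_{n,M}(T)\le\eps\text{ for all }n\ge M\},\qquad M=1,2,\dots,
$$
cover $\mathcal T$. By Baire's theorem, some $\mathcal T(1/8,M_0)$ has nonempty interior. Fix $\eps\le1/8$ and apply the theorem again inside that interior. We obtain $M$, $\delta\in(0,1)$ and $T_0\in\mathcal T$ such that the ball of centre $T_0$ and radius $4\delta$ lies in $\mathcal T(1/8,M_0)\cap\mathcal T(\eps,M)$. The constant $M_0$ does not depend on $\eps$.

\medskip
\emph{Step 2: relabellings that the sample cannot resolve.} Choose equal intervals $B_1,\dots,B_J$ partitioning $[0,1]$, and points $t_j\in[0,1]$, with $\sum_j\int_{B_j}|T_0-t_j|\le\delta$. Let $\varphi_j$ be the density of the image under $T_0$ of Lebesgue measure on $B_j$. Then $\int\varphi_j=1/J$ and $\sum_j\varphi_j=1$.

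Let $E$ be any set with $|E|\le\delta/(2J)$. Rescale $\varphi_j\ind_{E^c}$ to have integral $(1-\delta)/J$, and call the result $\widetilde\varphi_j$. The scaling factor is at most $(1-\delta)/(1-\delta/2)\le1-\delta/2$. Put $\chi=1-\sum_j\widetilde\varphi_j$ and $\psi_j=\widetilde\varphi_j+\chi/J$. Then
\begin{equation}\label{eq:psi}
\int\chi=\delta,\qquad \int\psi_j=\frac1J,\qquad \sum_j\psi_j=1,\qquad J\psi_j\ge\chi\ge\max(\delta/2,\ind_E).
\end{equation}

Let $\Psi_j$ be the quantile function of the density $J\psi_j$. Divide $[0,1]$ into $L$ equal small intervals, where $L$ is a multiple of $J$. On the $i$-th small interval, contained in $B_j$ say, put
$$
T(x)=\Psi_j\{(Lx+\omega_i)\bmod1\}.
$$
For all shifts $\omega_i$, this map sends Lebesgue measure on $B_j$ to $\psi_j(t)\,\diff t$. Hence $T\in\mathcal T$ and
$$
\|T-T_0\|_1\le\delta+\sum_j\int|t-t_j|\psi_j(t)\,\diff t\le3\delta .
$$

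Fix $n\ge M$, write $p=p_n$, and take the $\omega_i$ independent and uniform. With probability at least $1-(n+1)^2/L$, the sample covariates and $X$ lie in distinct small intervals. Given such covariates, their images under $T$ are independent, with density $J\psi_j$ for a covariate in $B_j$.

Let $j$ be the index of the interval $B_j$ containing $X$, let $t=T(X)$, and let $S=\Fb_0\{\widehat q_n(X)\}/p$. As $L\to\infty$, the triple $(j,t,S)$ converges in total variation. In the limit $j$ is uniform and, given $j$, the variable $t$ has density $J\psi_j$ and is independent of $S$. In particular $t$ is uniform on $[0,1]$. By \eqref{eq:basic} the realised risk is $R=Sc_{Sp}(t)\le1/p$, and Step~1 gives
\begin{equation}\label{eq:blind}
\E|\E(R\mid j,t)-1|\le\eps,\qquad \E(R-M)_+\le\eps,\qquad \E(R-M_0)_+\le1/8 .
\end{equation}
For the first bound, note that $\E_T\{f(j,t)(R-1)\}\le\Delta_n(T)$ for each $T$ and each $|f|\le1$. Now average over the shifts and let $L\to\infty$.

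By \eqref{eq:psi} and conditional independence, $(\delta/2)\E S\le\E R\le2$. With $\beta=4M/(\delta\eps)$ we get $\Prob(S>\beta)\le\eps/M$. Together with \eqref{eq:blind} and the monotonicity in \eqref{eq:basic}, this gives, for $0<s\le1$,
\begin{equation}\label{eq:ends}
\E(R;S>\beta)\le2\eps,\qquad \E(R;S<s)\le\E\{sc_{sp}(t)\}=s .
\end{equation}

\medskip
\emph{Step 3: tightness.} Let $\varrho=\inf_np_{n+1}/p_n$. Every interval $[\varrho v,v]$ with small $v$ contains some $p_n$, and $n\to\infty$ as $v\to0$.

Take $E=\emptyset$ and $n$ so large that $\beta p<1$. By \eqref{eq:blind} and \eqref{eq:ends}, $\E|\E(R\ind_{S\le\beta}\mid j,t)-1|\le3\eps$. Also $R\ind_{S\le\beta}\le\beta c_{\beta p}(t)$. Hence $P_0\{c_{\beta p}<1/(2\beta)\}\le6\eps$. For small $u$, choose $n$ with $\varrho u\le\beta p_n\le u$; then $c_u\ge\varrho c_{\beta p_n}$. Since $c_u\ge vc_v$ for $u\ge v$, and $c_u$ has mean one, the family $(\log c_u(X))_{u\le1}$ is tight.

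\medskip
\emph{Step 4: uniform integrability.} Now allow any $E$ with $|E|\le\delta/(2J)$. By \eqref{eq:blind}, $\E\min(R,M_0)\ge3/4$. Then \eqref{eq:ends} gives $\Prob(S\ge1/4)\ge1/(2M_0)$. Using $J\psi_j\ge\ind_E$ and conditional independence,
$$
\frac1{8M_0}\int_Ec_{p/4}\ \le\ \E\int_ESc_{Sp}(x)\,\diff x\ \le\ \E(R;t\in E)\ \le\ |E|+\eps .
$$
For small $u$, choose $n$ with $u\le p_n/4\le u/\varrho$; then $c_u\le c_{p_n/4}/\varrho$. For other $u$ we have $c_u\le1/u$. Because $M_0$ does not depend on $\eps$, the family $(c_u)$ is uniformly integrable. Lemma~\ref{le:rigid} now applies, so $\|c_{su}-c_u\|_1\to0$ locally uniformly in $s$.

\medskip
\emph{Step 5: compactness.} Take $E=\emptyset$ again, so that the $\psi_j$ do not depend on $n$. Put $\lambda_j=\E(S\ind_{\eps\le S\le\beta}\mid j)\in[0,\beta]$. Since $J\psi_j\le J$,
$$
\E\{|R-Sc_p(t)|;\ \eps\le S\le\beta\}\le J\beta\sup_{\eps\le s\le\beta}\|c_{sp}-c_p\|_1\to0 .
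$$
By \eqref{eq:blind} and \eqref{eq:ends}, $\sum_j\int|\lambda_jc_p-1|\psi_j\le5\eps$ for large $n$. With $f=\sum_j\lambda_j\psi_j$ it follows that
$$
\left\|\frac1{1+c_p}-\frac f{1+f}\right\|_1\le\|fc_p-1\|_1\le5\eps .
$$
As $(\lambda_j)$ ranges over $[0,\beta]^J$, the functions $f/(1+f)$ form a compact subset of $L^1$. Since $\eps$ is arbitrary, the sequence $1/(1+c_{p_n})$ is totally bounded in $L^1$.

As $u\to0$, each $c_u$ is within $o(1)$ in $L^1$ of some $c_{p_n}$ with $p_n\in[\varrho u,u]$. So every sequence $u_j\to0$ has a subsequence along which $c_{u_j}$ converges almost everywhere in $[0,\infty]$. The limit is positive and finite by Step~3, and integrates to one by Step~4. This is (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cont}]
Suppose that such a forecaster exists. Step~1, applied in $C[0,1]$, gives $f_0$, $\delta>0$ and $M$ such that $\E R_n(X)\ge7/8$ and $\E(R_n(X)-M)_+\le1/8$ whenever $\|f-f_0\|_\infty\le\delta$ and $n\ge M$. Then $\E\{R_n(X);R_n(X)>2M\}\le1/4$, and so
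\begin{equation}\label{eq:middle}
\Prob\{1/4\le R_n(X)\le2M\}\ge3/(16M).
\end{equation}

Let $f-f_0$ interpolate linearly between independent uniform variables on $[-\delta,\delta]$, placed on a grid of mesh $1/L$. Except with probability $3n/L$, no sample covariate shares a grid node with $X$. In that case, given the sample and $X$, the value $f(X)$ has a density bounded by $1/\delta$, and it lies in a fixed compact interval $I$. So the average over $f$ of the probability in \eqref{eq:middle} is at most
$$
3n/L+\delta^{-1}\sup_y|I_{n,y}|,\qquad I_{n,y}=\{t\in I:\ p_n/4\le\overline H_t(y)\le2Mp_n\}.
$$
For fixed $t\ne t'$ and large $n$, no set $I_{n,y}$ contains both $t$ and $t'$. Dominated convergence on $I^2$ gives $\sup_y|I_{n,y}|^2\to0$. Taking $L=n^2$ contradicts \eqref{eq:middle}.
\end{proof}

\subsection{The POT quantile and proof of Theorem~\ref{th:bayes}}

We realise the first part of the sample so that $\Fb_0(Y_{(i)})=V_i=\Gamma_i/\Gamma_{N+1}$. Let $\mathcal G$ be generated by $X$ and the other two parts.

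\begin{lemma}\label{le:pot}
Assume Condition~\ref{c:pt} and $np\to z\in(0,\infty)$. Let $w$ and $r\ge\zeta=Npw$ be $\mathcal G$-measurable, with $\log w$ and $r$ tight. Put $R^Q=\Fb_X\{Q(w,r)\}/p$ and $\Lambda=\Lambda_{\gamma_0,r}\{t_{\gamma_0,r}(\zeta)\}$. Then $Q(w,r)-U_0(N)=O_\Prob(a_0(N))$ and, in probability,
\begin{equation}\label{eq:pot}
R^Q-c_p(X)\frac{\Lambda}{Np}\to0,\qquad
\frac{F_X^{\leftarrow}(1-p)-U_0(N)}{a_0(N)}-g_{\gamma_0}\left\{\frac{Np}{c_p(X)}\right\}\to0 .
\end{equation}
Suppose further that $r$ is bounded, or that both $\E r^2$ and $(c_u)$ are bounded. Then $R^Q$ is uniformly integrable and $\E|\E(R^Q\mid\mathcal G)-c_p(X)w|\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:doa}, $\{Y_{(i)}-U_0(N)\}/a_0(N)\to g_{\gamma_0}(\Gamma_i)$ for each $i$. Consistency of $\widehat\gamma$ and continuity of $t_{\gamma,r}$ give the bound on $Q(w,r)$. The second limit in \eqref{eq:doa} then gives $N\Fb_0\{Q(w,r)\}-\Lambda\to0$ in probability. The first limit in \eqref{eq:pot} follows from \eqref{eq:basic} and Lemma~\ref{le:basic}(ii). That lemma also places $F_X^{\leftarrow}(1-p)$ between the two values $U_0\{(1\pm\eps)c_p(X)/p\}$, with probability tending to one. This proves the second limit.

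We have $R^Q\le V_rc_{V_r}(X)/p$ and $\Lambda\le\Gamma_r$. Given $\mathcal G$, the second moments of $V_r/p$ and $\Gamma_r$ are $O(r^2)$. So both terms in the first limit are uniformly integrable under either assumption. When $r$ is bounded, this uses Lemma~\ref{le:basic}(i) and the independence of $(V_i)$ and $X$. The limit therefore holds in $L^1$, and $\E(\Lambda\mid\mathcal G)=\zeta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bayes}]
Lemma~\ref{le:basic}(iii) gives $\widehat w(X)\to1/c_0(X)$ in probability. Hence $Np\widehat w(X)\to v=z/\{3c_0(X)\}$, and $r=r(X)$ is tight. By \eqref{eq:pot}, in probability,
$$
\frac{F_X^{\leftarrow}(1-p)-Y_{(r)}}{Y_{(r)}-Y_{(2r)}}-S_{\gamma_0,r}(v)\to0 .
$$
Given $\Gamma_r\ne v$, the variable $S_{\gamma,r}(v)$ is strictly monotone in $\Gamma_{2r}$, so it has no atoms. Its distribution function $\Phi_{\gamma,r,v}(s)$ is therefore continuous in $(\gamma,v,s)$. Consequently the posterior distribution function at the true quantile equals $\Phi_{\gamma_0,r,v}\{S_{\gamma_0,r}(v)\}+o_\Prob(1)$. The leading term is uniform on $(0,1)$ given $\mathcal G$, which proves the coverage statement. The length of $I_n(X)$ is a tight multiple of $Y_{(r)}-Y_{(2r)}$, and $a_0(N)\asymp a_0(n)$ by regular variation.

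Now assume $1/C\le c_u\le C$. Given the threshold, $\nu_B$ is binomial with mean at least $kP_0(B)/C$. Standard binomial moment bounds give
$$
\E(\nu_B+1)^{-4}\le C'\{1+kP_0(B)\}^{-4},\qquad \E\{(k+2^{md})(n_B+1)/N\}^4\le C'\{1+kP_0(B)\}^4 .
$$
By the Cauchy--Schwarz inequality, $\E\widehat w(X)^2$ is bounded. So $\E r^2$ is bounded and $c_p(X)\widehat w(X)\to1$ in $L^1$. Lemma~\ref{le:pot} gives calibration.
\end{proof}

\subsection{Proof of Theorem~\ref{th:universal}}

For the first two statements we fix $K$. It suffices to work along a subsequence on which $c_p\to c$ in $L^1$, with $c>0$. Put $f_m=c/\av{c}{m}$. This function has average one on each cube of side $2^{-m}$. By martingale convergence and Scheff\'e's lemma, $\|f_m-1\|_1\to0$.

\medskip
\emph{Step 1: the corrections are summable.} Put $e_{l,m}=\E D_{l,m}(X)$. The pilot blocks are independent and $0\le D_{l,m}\le2$, so $\E|\widehat e_{l,m}-e_{l,m}|\le4^{-m}$. The working blocks are independent of the pilot blocks, and $m(i+1)\ge K+i$ as long as $m(i)<\overline m$. Hence, for $i\ge1$ and an absolute constant $C$,
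\begin{equation}\label{eq:sum}
\E D_i(X)\le2^{-K-i}+\sum_{m\ge K+i}m4^{-m}\le C2^{-K-i}.
\end{equation}

\medskip
\emph{Step 2: each $m(i)$ is tight.} Let $n\to\infty$ and $l\to\infty$, with $l<m\le\overline m$. Apply Lemma~\ref{le:basic}(iii) with $k=4^{md}$ to both $A$ and $B$. It shows that $h\to\infty$ and $\nu_B/h\to1$ in probability, so $D_{l,m}(X)\to0$. Therefore
$$
\lim_{l\to\infty}\limsup_{n\to\infty}\max_{l<m\le\overline m}e_{l,m}=0 .
$$
Also $\E\max_{m>l}|\widehat e_{l,m}-e_{l,m}|\le4^{-l}$. For each $i$, a fixed large $l$ thus passes the $i$-th test with probability close to one when $n$ is large. By induction $m(i)$ is tight.

Each $\kappa_i$ equals $1$ or is at least $n_B/(Kn_A)$. Since $m(i+1)$ is tight, so is $\log\kappa_i(X)$. Together with \eqref{eq:sum}, this shows that $\log w(X)$ is tight.

\medskip
\emph{Step 3: each correction is exact on average.} Fix $l<m$ and $x$ with $P_0(B)>0$. For each cube $B'$ and $v>0$, the expected number of observations of the block with covariate in $B'$ and $\Fb_0(Y)\le v/N_m$ is
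$$
v\int_{B'}c_{v/N_m}\,\diff P_0\to v\int_{B'}c\,\diff P_0,
$$
because $N_m\asymp1/p$. By Poisson convergence, the cubes containing the successive concomitants converge in law to an i.i.d.\ sequence governed by $c\,\diff P_0$.

Let $\vartheta=\int_Bc\,\diff P_0/\int_Ac\,\diff P_0$. In the limit, given $\nu_A$, the count $\nu_B$ is binomial $(\nu_A,\vartheta)$ and $\nu_B^+$ is binomial $(\nu_A+1,\vartheta)$. Moreover $h=(\nu_A+1)P_0(B)/P_0(A)$, so that $(\nu_A+1)\vartheta/h=\av{c}{m}(x)/\av{c}{l}(x)$. For any function $\phi$,
$$
(\nu_A+1)\vartheta\,\E\{\phi(\nu_B+1)\mid\nu_A\}=\E\{\nu_B^+\phi(\nu_B^+)\mid\nu_A\}.
$$
With $\phi(j)=\min\{1,h/(K_lj)\}$ this gives, in the limit,
$$
K_l\,\frac{\av{c}{m}(x)}{\av{c}{l}(x)}\,\E\kappa=\E\min(K_l\nu_B^+/h,1)=1-\E\tau .
$$
Since $\kappa$ and $\tau$ are bounded, multiplication by $f_m(x)$ yields
\begin{equation}\label{eq:exact}
K_lf_l(x)\,\E\kappa+f_m(x)\,\E\tau\to f_m(x)\qquad\text{as }n\to\infty .
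\end{equation}

Define $Z^{(0)}=Kc=K_0f_0$ and $Z^{(i+1)}=\kappa_iZ^{(i)}+\tau_if_{m(i+1)}$. Given the pilot blocks, $(\kappa_i,\tau_i)$ is independent of $Z^{(i)}$. Fix $I\ge1$ and the values of $m(1),\dots,m(I)$. Induction with \eqref{eq:exact} shows that the conditional mean of $Z^{(I)}(x)$ tends to $f_{m(I)}(x)$, and it is dominated by $Kc+\sum_{i\le I}f_{m(i)}$. This bound has integral $K+I$ whatever the values are. By Step~2,
\begin{equation}\label{eq:ZI}
\limsup_{n\to\infty}\int|\E Z^{(I)}(x)-1|\,P_0(\diff x)\le\sup_{m\ge I}\|f_m-1\|_1 .
\end{equation}

\medskip
\emph{Step 4: cell maxima.} Put $\xi_m(x)=\ell_m(x)\Fb_x\{q_m(x)\}$, with $\xi_m=0$ if $\ell_m=0$. Let $B$ be a cube of side $2^{-m}$ with $P_0(B)>0$. The average of $\xi_m$ over $B$ is $\ell_m\Fb_B(q_m)$. Given $\ell_m$, this variable has mean $\ell_m/(\ell_m+1)\le1$ and second moment at most $2$. These bounds hold for all $n$ and $m$.

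Now fix $m$, and put $V=\Fb_0(q_m)$. On $B$ we have $\xi_m=\ell_m\Fb_B(q_m)\,c_V/\av{c_V}{m}$. By Lemma~\ref{le:basic}(i), $\av{c_u}{m}$ is bounded away from zero and infinity on $B$, uniformly in $u$. Also $p\ell_m$ tends in probability to a positive constant. Hence $\log(V/p)$ is tight, and $\|c_V-c\|_1\to0$ in probability. The integral $\int_B|c_V/\av{c_V}{m}-f_m|\,\diff P_0$ is at most $2$ and tends to zero in probability. It follows that $\xi_m(X)$ is uniformly integrable and that
\begin{equation}\label{eq:xi}
\int|\E\xi_m(x)-f_m(x)|\,P_0(\diff x)\to0 .
\end{equation}
The risk of the cell maximum, counted only when it is issued, is uniformly integrable too. Indeed, its expected part above a level $M$ is at most $\E\{\xi_m(X);\ \xi_m(X)>Mp\ell_m(X)\}$.

\medskip
\emph{Step 5: calibration.} Averaged over the final random choice, $R_n$ equals
$$
\pi_*R^Q+\sum_i\alpha_i\,\xi_{m(i+1)} .
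$$
We compare this with
$$
Z=Kc\prod_i\kappa_i+\sum_i\alpha_if_{m(i+1)}\ \le\ Z^*=Kc+\sum_i\tau_if_{m(i+1)} .
$$
The function $\tau_i$ is constant on cubes of side $2^{-m(i+1)}$, dominates $\alpha_i$, and is independent of the third part of the sample. In each of the three sums, the terms with $m(i+1)>L$ therefore have total expectation at $X$ at most
$$
\sum_i\E\{\tau_i(X);\ m(i+1)>L\}\le C2^{-I}+I\,\Prob\{m(I)>L\}\qquad\text{for every }I\ge1 .
$$
By Step~2, the upper limit in $n$ of the left-hand side tends to zero as $L\to\infty$. Lemma~\ref{le:pot} with bounded $r$ handles the term in $R^Q$, and Step~4 handles the terms with $m(i+1)\le L$. We conclude that $R_n(X)$ and $Z^*(X)$ are uniformly integrable and that $\int|\E R_n-\E Z|\,\diff P_0\to0$.

Finally,
$$
|Z-Z^{(I)}|\le Z^*\min\Big(1,\sum_{i\ge I}D_i\Big)+\sum_{i\ge I}\tau_if_{m(i+1)} .
$$
By \eqref{eq:sum} and uniform integrability, the expectation of the right-hand side at $X$ tends to zero as $I\to\infty$, uniformly in $n$. Calibration now follows from \eqref{eq:ZI}.

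\medskip
\emph{Step 6: order of the error.} By Lemma~\ref{le:pot}, the POT quantile and the true quantile both equal $U_0(N)+O_\Prob(a_0(N))$. So does $q_m(X)$ for each fixed $m$, since $\log(V/p)$ is tight in Step~4. A cell maximum with $m>L$ is issued with probability at most $4^{-L}$. This proves the second statement.

\medskip
\emph{Step 7: realised risk.} Return to the full sequence. Write $W\approx1$ if $\lim_{K}\limsup_n\Prob(|W-1|>\eps)=0$ for every $\eps>0$.

We have $K\kappa_0=\min\{K,h/(\nu_B+1)\}$ outside an event of vanishing probability. The class $m(1)\ge K$ is tight and independent of the working blocks. For a block of fixed class, the variable $V$ of Lemma~\ref{le:basic}(iii) has $\log(V/p)$ tight, so $c_V(X)/c_p(X)\to1$ in probability. That lemma therefore gives $K\kappa_0(X)c_p(X)\approx1$. By \eqref{eq:sum} and $\pi_*\ge1-4^{1-K}/3$, we get $w(X)c_p(X)\approx1$.

Next let $\gamma=\gamma_0>-1/2$, fix $v>0$, and let $r\to\infty$. Put $t=\{g_\gamma(v)-g_\gamma(r)\}/\{g_\gamma(r)-g_\gamma(2r)\}$. With probability $1-O(r^{-4})$, both $\Gamma_r$ and $\Gamma_{2r}$ are within $\sqrt r\log r$ of their means. On this event
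$$
(1+t)g_\gamma(\Gamma_r)-tg_\gamma(\Gamma_{2r})=g_\gamma(v)+O\big(r^{\max(-\gamma,0)-1/2}\log^2r\big)=g_\gamma(v)+o(1).
$$
Off this event we use $\Lambda_{\gamma,r}(t)\le\Gamma_r$. Hence $\Lambda_{\gamma,r}(t)\to v$ in $L^1$. By monotonicity, $\Lambda_{\gamma,r}\{t_{\gamma,r}(\zeta)\}/\zeta\to1$ in probability, locally uniformly in $\zeta>0$.

Our $r$ is at least $K$, and $\zeta c_p(X)/(Np)\approx1$. So \eqref{eq:pot} gives $R^Q\approx1$, and hence $R_n(X)\approx1$. Since $\E R_n(X)\to1$ for each $K$, the identity $|R-1|=2(1-R)_++R-1$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:range}}

If $np_n\to\infty$, Proposition~\ref{pr:cell} gives consistency. If $\liminf np_n>z>0$, apply Theorem~\ref{th:universal} to the first $\lfloor z/p_n\rfloor$ observations. Its proof holds along any sequence of pairs $(n,p)$ with $n\to\infty$ and $np\to z$.

For the converses, suppose that a forecaster has the stated property for all laws \eqref{eq:drift}. If $d>1$, add independent uniform coordinates to the covariate. We build $\theta$ as a sum of trapezoids with disjoint supports. The $j$-th trapezoid has height $1/2$ on $\{t:|t-\log(1/p_n)|\le L_n\}$, for a suitable $n=n_j$, and linear ramps of length $2j$. The joint density of the law \eqref{eq:drift} is
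$$
y^{-2}\{1+(2x-1)(\theta-\theta')(\log y)\},
$$
and the factor in braces lies in $[1/4,7/4]$.

Call the law with the first $j-1$ trapezoids old, and the law with the first $j$ trapezoids new. Under the old law $c_u=1$ for small $u$, and $1/2\le c_u\le3/2$ always. Therefore the property assumed for $R_n$ also holds, under the old law, for $S_n(x)=\Fb_0\{\widehat q_n(x)\}/p_n$.

\medskip
\emph{Calibration.} Let $np_n\to0$ along a subsequence, and take $L_n=\frac12\log\{1/(np_n)\}$. The old and new laws of the sample differ in total variation by at most $e^{2j}\sqrt{np_n}\to0$. Under the new law, for $x\ge1/2$, any fixed $M$ and large $n$,
$$
R_n(x)\ge(x+1/2)\min\{S_n(x),M\}-2e^{-L_n}.
$$
Let $n\to\infty$ and then $M\to\infty$, using uniform integrability under the old law. The lower limit of $\int_{1/2}^1\{\E R_n(x)-1\}\,\diff x$ is at least $1/8$. Choose $n_j$ so that this integral exceeds $1/9$.

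\medskip
\emph{Consistency.} Let $np_n$ be bounded along a subsequence, and take $L_n=1$. For one observation, the ratio of the new density to the old one is bounded, and it differs from one on a set of probability $O(1/n)$. The likelihood ratio of the sample thus has a bounded second moment. So $S_n(X)\to1$ in probability under the new law as well. Then $R_n(X)-(X+1/2)\to0$ in probability, and $\liminf\E|R_n(X)-1|\ge1/4$. Choose $n_j$ so that this expectation exceeds $1/9$.

\medskip
Altering $\theta$ beyond a point $t$ changes the law of the first $n_j$ observations by at most $n_je^{-t}$ in total variation. It changes $R_{n_j}$ by at most $e^{-t}/p_{n_j}$. In either case we can therefore place the later trapezoids so far out that the error at $n_j$ stays above $1/9$. The final $\theta$ satisfies the requirements of \eqref{eq:drift}, and the forecaster fails along $(n_j)$. This is a contradiction. \qed

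\end{document}
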